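# How Long a Path Bias Attack Can Hide from Published Private Reports

Claude

*Autonomous unpublished manuscript*

**Abstract:** Watson, Mediratta, Elahi and Sarkar detect path bias attacks in Tor by publishing differentially private circuit counts after each epoch. We determine how far such detection can be improved against a computationally unbounded guard that reads the reports. Suppose every exit has selection probability at most $1/k$, the attacker owns exits of total probability at most $\xi$, and it wants an extra $\phi\xi$ fraction of its guard's circuits. We allow any pure $\epsilon$-differentially private report in each epoch of $n$ circuits, provided the scheme keeps no secret between epochs and trusts no exit. When $n$ is below a small multiple of $N_0=k/\phi+k/(\phi^2\ln k)$, the number of circuits needed is

$$\Theta\left(\frac{k}{\epsilon\phi}+\frac{k}{\phi^2\ln k}+\frac{k^2}{n\epsilon^2\phi^2\ln k}\right).$$

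This holds under mild range conditions when $\xi\ge k^{-1/2+\gamma}$ for a fixed $\gamma>0$ and half of the bandwidth lies on exits of probability $\Omega(1/k)$. The attack rejects each circuit $O(1+\phi)$ times and never learns which honest exit a circuit uses. The matching detector needs only per-exit Laplace counts, so binning saves at most a constant factor. In contrast, a single epoch longer than a large multiple of $N_0$ suffices if $\epsilon\ge k^{-\gamma/4}$.

**Keywords:** differential privacy, Tor, lower bounds, adaptive adversaries

## 1 Introduction

A Tor circuit is compromised when one party controls both its guard and its exit. A malicious guard can make this more likely by failing circuits until the client picks one of the attacker's exits [4]. Watson et al. [18] call this a *path bias* (PB) attack. They detect it by having middle relays count guard-exit pairs and release the counts with Laplace noise. They also group exits into bins, with the aim of raising an early alarm without locating the malicious exit.

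Their analysis gives sufficient sample sizes. With $k$ exits of equal weight, testing all of them for a constant-factor excess takes $O(k\ln k/\epsilon)$ circuits in one epoch. Distribution testing suggests that far fewer might do, since a fixed bias of constant size can be detected privately from $O(\sqrt{k/\epsilon})$ samples [2]. A guard, however, need not use a fixed bias. It can remember its earlier choices and read the published reports.

**Our Contributions.** We find the sample complexity against such a guard. The model and parameter ranges are in Section 3. The upper bounds need the two conditions on $\xi$ and on the bandwidths stated in the abstract, while the attack does not.

1. We construct an attack against every scheme that carries only published $\epsilon$-private reports from one epoch to the next. Below the sample size and epoch length in the abstract, the joint law of all reports is within $3/(\xi k)$ of its law without an attack (Theorem 8).
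2. We give a matching detector, which looks for exits with too *few* circuits (Theorem 9). For one epoch it needs $O(k/(\epsilon\phi)+k/(\phi^2\ln k))$ circuits. This improves the corresponding terms obtained from [18] by factors of $\ln k$ and $\ln^2k$.
3. We show that the cost of privacy changes abruptly with the epoch length. For constant $\phi,\xi$ and $\epsilon\ge k^{-1/10}$, lengthening the epoch by a constant factor can reduce the number of epochs needed from $\Theta(1/\epsilon+1/(\epsilon^2\ln k))$ to one (Corollary 11).

The table compares these results with the optimal bounds for a fixed bias, for $k$ equal exits and constant $\phi,\xi$.

| Reports | Fixed bias | Adaptive guard |
|---|---|---|
| One after every circuit | $\Theta(k/\epsilon^2)$ [1, 3] | $\Theta(k^2/(\epsilon^2\ln k))$ |
| One in total, $\epsilon\ge k^{-1/10}$ | $\Theta(\sqrt{k/\epsilon})$ [2] | $\Theta(k)$ |

**Motivations.** A guard cannot tell honest exits apart, so it must take traffic from all of them evenly. It can conceal this as long as every exit might plausibly be malicious. The defender's task is therefore to establish that some exits are honest, and a private report says little about any one exit. Our lower bound makes this precise for arbitrary mechanisms.

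## 2 Background

### 2.1 Differential Privacy

The database of an epoch is the vector of its circuit counts, one for each exit. Two databases are neighbours if one is obtained from the other by moving one circuit to a different exit.

**Definition 1** (Differential Privacy [9]). *A mechanism $M$ is $\epsilon$-private if $P[M(D)\in E]\le e^\epsilon P[M(D')\in E]$ for all neighbours $D,D'$ and all events $E$.*

Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to each coordinate of a statistic with $\ell_1$ sensitivity $\Delta$ is $\epsilon$-private [9]. The count vector has $\Delta=2$.

We write probabilities as if reports were discrete. In general they should be read as densities with respect to the law of the report on one fixed database. These exist by Definition 1.

### 2.2 Related Work

#### 2.2.1 Attacks and Their Detection

Borisov et al. [4] introduced selective denial of service, and Danner et al. [7] studied its detection. Ünsal and Önen [17] consider an attacker hiding in the noise of a given Laplace mechanism. Our bound covers all private mechanisms and any number of releases.

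#### 2.2.2 Testing and Contamination

The private testing bounds in [1–3] concern independent samples from one distribution. Garg et al. [11] prove a linear lower bound when each sample has its own distribution. Their hard instances are point masses, which a guard with few retries cannot produce.

The factor $1/\ln k$ has a Gaussian precedent. Luo and Gao [14, Lemma 4] show that constant contamination can hide a shift of order $1/\sqrt{\ln k}$ in $k$ observations. Carpentier et al. [5] obtain related rates for one-sided contamination, and use the empirical Laplace transform. Our single-epoch term $k/(\phi^2\ln k)$ and our test statistic are count analogues of these ideas. The main new step here is the lower bound across private releases.

#### 2.2.3 Techniques

Using a secret while leaving the public law unchanged is known as inconspicuous trading in models of insider trading [13]. Çetin and Xing [6] give a point process construction. Steering a sampler by rejections is online thinning [8]. We condition on exits in a fixed order, as in the Rosenblatt transformation [16]. Averaging a privacy guarantee over a random number of changed records follows Karwa and Vadhan [12], and the accumulation over epochs follows advanced composition [10].

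## 3 Threat Model

We consider one guard. Exits $1,\dots,K$ have public selection probabilities $w_x$, and $w(S)=\sum_{x\in S}w_x$. The parameter $k$ satisfies $w_x\le1/k$ for all $x$ and $K\le k^2$. The guard carries $n$ circuits in each of $T$ epochs, and $N=nT$.

**The attacker** owns the guard and a set $S$ of exits with $w(S)\le\xi$, chosen before the first epoch.

1. For each circuit, the client proposes independent exits with law $w$.
2. The attacker learns the proposed exit if it lies in $S$. Otherwise it learns only that the exit is honest.
3. It may reject up to $r$ proposals, and must then accept the next one.
4. It knows the scheme, reads earlier reports, and has unlimited computation.

It injects no circuits and corrupts no middle relay. As in [18], only accepted circuits are counted, since the attacker can recognise its exits before data flows [15].

Let $n_S$ be the total number of accepted circuits through $S$. The attack *succeeds* if

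$$n_S\ge w(S)N+\phi\xi N .$$

**Definition 2** (Scheme). *After epoch $t$, an $\epsilon$-private scheme publishes a report $Y_t$. It is computed from that epoch's counts, the earlier reports $Y_{<t}$, and fresh randomness. For each value of $Y_{<t}$, the computation is $\epsilon$-private. The decision to raise an alarm is based on $Y_1,\dots,Y_T$.*

This includes every binning, even one chosen afresh in each epoch. It also includes nonlinear statistics computed by a trusted party. It excludes keeping raw counts or a secret key between epochs.

The *false positive rate* is the probability of an alarm when nothing is rejected. The *false negative rate* is the supremum, over $S$ and attackers, of the probability of success without an alarm. For given $n$, the *sample complexity* is the least $N'$ such that both rates can be made at most $1/3$ for every multiple $N\ge N'$ of $n$.

**Parameter ranges.** Throughout, $k$ is sufficiently large and

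$$1/k\le\epsilon\le1,\qquad \phi\ge1/k,\qquad 0<\xi\le1/4,\qquad \phi\xi\le1/80 .$$

Write $L=\ln k$ and $s=\xi k$. With $k$ equal exits, $s$ bounds the number that the attacker owns. Put

$$N_0=\frac k\phi+\frac{k}{\phi^2L},\qquad N_1=\frac{k}{\epsilon\phi}+\frac{k}{\phi^2L}+\frac{k^2}{n\epsilon^2\phi^2L}.$$

## 4 The Adaptive Path Bias Attack

**Overview.** The attacker takes a small fraction of the traffic from all exits and gives it to its own. Each of its exits receives a share inversely proportional to the posterior probability that this exit is malicious. Averaged over $S$, the two effects cancel.

The difficulty is that arbitrary reports create arbitrary correlations between exits. We handle this by using, for exit $x$, the posterior given the reports *and the ownership of exits $1,\dots,x-1$*. The traffic of all other exits then becomes independent of whether $x$ is malicious, and privacy can be applied to $x$ alone.

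### 4.1 Steering by Rejection

**Lemma 3.** *Let $q$ be a distribution on exits such that $q_x/w_x$ is constant outside $S$ and $1/2\le q_x/w_x\le1+r/2$ for all $x$. With $r\ge1$ rejections, the attacker can give the accepted exit the law $q$.*

*Proof.* Let $\rho=2^{-1/r}$ and $\Sigma=1+\rho+\dots+\rho^{r-1}\ge(r+1)/2$. On each of the first $r$ proposals, accept $x$ with probability $\alpha_x=(q_x/w_x-1/2)/\Sigma\in[0,1]$. This probability is the same for all honest exits. A proposal is accepted with probability $1/(2\Sigma)=1-\rho$. The final exit is therefore $x$ with probability $w_x(\alpha_x\Sigma+\rho^r)=q_x$. □

### 4.2 An Ideal Process

We first define a process whose reports have exactly their law without an attack. Section 4.4 shows that the attacker can follow it with high probability.

Set $\theta=\xi/4$, $\lambda=n/k$ and $\delta=16\phi\xi=64\phi\theta\le1/5$. Each exit joins $S$ independently with probability $2\theta$, and $S_x$ is its indicator.

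Each epoch has a fictitious clock $u\ge0$. Exit $x$ has a point process $A_x$ of arrivals, and $A_x(u)$ counts its arrivals up to time $u$. The circuits of the epoch are the first $n$ arrivals over all exits.

Let $\mathcal F_{x,t}$ be the information $(S_1,\dots,S_{x-1},Y_1,\dots,Y_t)$, and let

$$h_{x,t}=P[S_x=0\mid\mathcal F_{x,t}],\qquad h_{x,0}=1-2\theta .$$

Suppose the first $t-1$ epochs have been defined. In epoch $t$, put

$$\Lambda_x(u)=e^{\delta w_xu}(1-\delta)^{A_x(u)} .$$

If $h_{x,t-1}\Lambda_x(u)\ge1-\theta$ for some $u\in[0,n]$, let $\sigma_x$ be the first such time and say that $x$ is *cleared* at that time. Otherwise let $\sigma_x=n$. Put

$$p_x(u)=1-h_{x,t-1}\Lambda_x(\min\{u,\sigma_x\}).$$

Given $S$ and the earlier epochs, the processes $A_x$ are independent. The arrival rate of $A_x$ is

$$w_x\left(1-\delta+\frac{\delta S_x}{p_x(u-)}\right)\quad\text{for }0<u\le\sigma_x, \tag{1}$$

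and $w_x$ afterwards. The denominator in (1) is at least $\theta$. The conditional law of $A_x$ depends only on $S_1,\dots,S_x$ and $Y_{<t}$.

**Lemma 4.** *Given $\mathcal F_{x,t-1}$, the process $A_x$ is Poisson with rate $w_x$. Given also its path up to time $u$, the probability that $S_x=1$ is $p_x(u)$.*

*Proof.* This is immediate if $\sigma_x=0$. Otherwise we compute densities on $[0,u]$ with respect to the Poisson law. For $S_x=0$, the density is $\Lambda_x(\min\{u,\sigma_x\})$.

For $S_x=1$ and up to time $\sigma_x$, the density is multiplied by $1-\delta+\delta/p_x(u-)$ at each arrival. Between arrivals its logarithmic derivative is $-\delta w_x(1/p_x-1)$. By definition, $p_x$ has the same jump factors and the same logarithmic derivative. Both are constant after $\sigma_x$. The density is therefore $p_x(u)/p_x(0)$.

The two cases have probabilities $h_{x,t-1}$ and $p_x(0)$. They contribute $1-p_x(u)$ and $p_x(u)$ to the mixture density, which is therefore 1. Bayes' rule gives the second claim. □

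**Lemma 5.** *(a) Given $Y_{<t}$, the circuits of epoch $t$ are independent with law $w$. Hence the reports have exactly their joint law without an attack.*

*(b) Given $\mathcal F_{x,t-1}$, the family $(A_y)_{y\ne x}$ is independent of $(S_x,A_x)$.*

*Proof.* Fix $Y_{<t}$, and let $Q_y(\cdot\mid S_{\le y})$ be the law of $A_y$ given $S$. The joint law of the indicators and processes is

$$\prod_{y=1}^K P[S_y\mid S_{<y},Y_{<t}]\;Q_y(dA_y\mid S_{\le y}).$$

Only the last factor involves $S_K$. By Lemma 4, summing it over $S_K$ gives the Poisson law, which involves no other indicator. We can therefore sum over $S_{K-1}$ in the same way, and continue downwards.

After all indicators have been summed out, the processes are independent Poisson processes. This gives (a).

For (b), stop after summing over $S_{x+1}$ and condition on $S_{<x}$. The factors with $y<x$ are now fixed laws, and those with $y>x$ are Poisson laws. None involves $(S_x,A_x)$. □

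### 4.3 What a Report Reveals About One Exit

**Lemma 6.** *Let $R=h_{x,t}/h_{x,t-1}$. For every $\epsilon$-private scheme,*

$$R=E[\Lambda_x(\sigma_x)\mid\mathcal F_{x,t}],\qquad E[R\mid\mathcal F_{x,t-1}]=1,\qquad|\ln R|\le3\epsilon\delta\lambda .$$

*Proof.* Condition on $\mathcal F_{x,t-1}$. Let $m(y\mid A)$ be the probability of report $y$ when $A_x=A$, averaged over the other processes. By Lemma 5(b), this function does not depend on $S_x$. Bayes' rule and Lemma 4 give, at $y=Y_t$,

$$R=\frac{E[m(y\mid A_x)\mid S_x=0]}{E[m(y\mid A_x)]}=\frac{E[\Lambda_x(\sigma_x)\,m(y\mid A_x)]}{E[m(y\mid A_x)]}. \tag{2}$$

This proves the first two claims.

An added arrival either leaves the first $n$ arrivals unchanged or displaces one of them. It therefore changes $m(y\mid A)$ by a factor between $e^{-\epsilon}$ and $e^\epsilon$.

Let $A'$ be Poisson with rate $(1-\delta)w_x$ on $[0,n]$ and rate $w_x$ afterwards. Let $A''$ be an independent Poisson process on $[0,n]$ with rate $\delta w_x$, and let $J$ be its number of points. Then $A'+A''$ has the law of $A_x$. To get the law of $A_x$ given $S_x=0$, compute $\sigma_x$ from $A'$ and add only the points of $A''$ that come after it.

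In both cases at most $J$ points are added to $A'$, and $J$ is independent of $A'$. So the numerator and denominator of the first fraction in (2) both lie between

$$E[e^{-\epsilon J}]\,E[m(y\mid A')]\quad\text{and}\quad E[e^{\epsilon J}]\,E[m(y\mid A')].$$

Since $J$ is Poisson with mean at most $\delta\lambda$, we obtain $|\ln R|\le\delta\lambda(e^\epsilon-e^{-\epsilon})\le3\epsilon\delta\lambda$. □

Thus each $h_{x,t}$ is a martingale with small steps, whatever correlations the reports have created.

**Lemma 7.** *There is an absolute constant $c>0$ such that, if $n\le cN_0$ and $N\le cN_1$, the probability that any exit is ever cleared is at most $k^{-2}$.*

The proof is in Appendix A.1.

### 4.4 Effectiveness of the Attack

The real attacker draws $S$ as above. If $w(S)>\xi$, it gives up and owns no exits.

Otherwise it simulates the clock in each epoch. On $[0,n]$ it uses the rates (1) without stopping, with $p_x(u-)$ replaced by

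$$\tilde p_x=\max\{\theta,\,1-h_{x,t-1}\Lambda_x(u-)\}.$$

After time $n$ it uses the rates $w_x$. Here $h_{x,t-1}$ is the function of $(S_{<x},Y_{<t})$ defined by the ideal process. Honest exits have rate $(1-\delta)w_x$ throughout $[0,n]$, so the attacker never needs their individual counts.

For each circuit, it draws the next arrival time from the total rate. It then steers the circuit to the law $q$ proportional to the rates at that time. After time $n$ this law is $w$. Up to time $n$ it is

$$q_x=\frac{w_x(1-\delta+\delta S_x/\tilde p_x)}{1-\delta+\delta W},\qquad W=\sum_{x\in S}\frac{w_x}{\tilde p_x}\le\frac\xi\theta=4 . \tag{3}$$

Since $\delta\le1/5$, we have

$$\frac12\le\frac{1-\delta}{1+3\delta}\le\frac{q_x}{w_x}\le1+\frac{\delta}{(1-\delta)\theta}\le1+80\phi . \tag{4}$$

Lemma 3 therefore applies with $r=\lceil160\phi\rceil$.

**Theorem 8.** *Let $n\le cN_0$ and $N\le cN_1$. Against any $\epsilon$-private scheme, this attacker uses at most $\lceil160\phi\rceil$ rejections per circuit and has the following properties, averaged over its choice of $S$.*

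*(a) The law of $(Y_1,\dots,Y_T)$ is within $3/s$ in total variation of its law without an attack.*

*(b) The attack succeeds with probability at least $1-O(\zeta)$, where*

$$\zeta=\frac1s+\frac{1+\phi}{\phi^2\xi N}.$$

*Hence the false positive and false negative rates sum to at least $1-O(\zeta)$. If $T=1$, then (a) holds even for the raw sequence of exits.*

The proof is in Appendix A.1.

## 5 An Optimal Detection Scheme

The attacker can shape the counts of its own exits, but it cannot prevent honest exits from losing traffic. We use a sum of nonnegative terms that grow exponentially as the counts fall. Malicious exits can remove only their own share of this sum, and the growth at honest exits outweighs it.

Fix constants $B\ge1$ and $0<\gamma<1/2$. In this section we assume

$$s\ge k^{1/2+\gamma},\qquad w(H)\ge\frac12,\quad\text{where } H=\Big\{x:w_x\ge\frac1{Bk}\Big\}. \tag{5}$$

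Constants may depend on $B$ and $\gamma$. The guarantees hold for every $r$.

### 5.1 Testing the Published Counts

Set $\kappa=10/(\phi N)$. For $x\in H$, set

$$v_x=\kappa/w_x,\qquad \ell_x=-\ln(1-v_x),\qquad \nu_x=(1-4\ell_x^2/\epsilon^2)^{-T}.$$

The scheme runs as follows.

1. In each epoch, publish every exit's count plus independent $\mathrm{Lap}(2/\epsilon)$ noise.
2. Let $Z_x$ be the sum of the $T$ published values for exit $x$, and compute
$$G_x=\frac{(1-v_x)^{Z_x}}{(1-\kappa)^N\nu_x},\qquad F=\sum_{x\in H}w_xG_x .$$
3. Raise an alarm if $F\ge(1+\xi/2)\,w(H)$.

Step 1 is the unbinned data collection of [18]. Only the aggregator's test changes.

**Theorem 9.** *Assume (5). There is a constant $C$ such that, for any epoch length, a sample size of $N\ge CN_1$ gives false positive and false negative rates $O(k^{-3\gamma/2})$.*

### 5.2 Testing One Long Epoch

For a single epoch, noise can instead be added after the statistic is computed. This needs a trusted party or general secure computation.

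Define $G_x$ using the exact counts and $\nu_x=1$. With $b=k^{(\gamma-1)/2}$, publish

$$\sum_{x\in H}\min\{w_xG_x,b\}+\mathrm{Lap}(b/\epsilon),$$

and use the same threshold. Moving one circuit raises at most one term and lowers at most one, each by at most $b$. The report is therefore $\epsilon$-private.

**Theorem 10.** *Assume (5) and $\epsilon\ge k^{-\gamma/4}$. There is a constant $C$ such that one epoch of $n\ge CN_0$ circuits gives false positive and false negative rates $O(k^{-\gamma/2})$.*

Both theorems are proved in Appendix A.2.

### 5.3 The Effect of Epoch Length

**Corollary 11.** *Assume (5) and $r\ge\lceil160\phi\rceil$. For every $n\le cN_0$, the sample complexity is $\Theta(N_1)$. If $n\ge CN_0$ and $\epsilon\ge k^{-\gamma/4}$, one epoch suffices.*

*Proof.* The upper bounds are Theorems 9 and 10. For the lower bound, $n\le cN_0\le cN_1$, so some multiple $N$ of $n$ lies in $[cN_1/2,cN_1]$. For this $N$ we have $\zeta=O(L/s)=o(1)$, and Theorem 8 applies. □

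**Binning.** For short epochs and under (5), per-exit Laplace counts attain the optimal order. No binning or other private computation saves more than a constant factor.

**Reporting frequency.** Take equal weights and constant $\phi,\xi$, so that $N_0=\Theta(k)$ and we may use $\gamma=2/5$. With $n=\lfloor cN_0\rfloor$, detection takes $\Theta(1/\epsilon+1/(\epsilon^2\ln k))$ epochs. With $n=\lceil CN_0\rceil$ and $\epsilon\ge k^{-1/10}$, it takes one. In the first case each epoch looks unbiased by itself, so the evidence lies in correlations between epochs and must pass through the noisy reports.

## 6 Conclusion

Under (5), we have found the sample complexity of PB detection from published private reports for all epoch lengths up to $cN_0$. It is attained by the unbinned reports of Watson et al. with a different test.

The results are asymptotic. The constants are not optimised and give no numerical estimates for the deployed network. We do not claim that the attacker's posteriors can be computed efficiently when $T>1$. We have not proved a matching upper bound when (5) fails, or located the transition between $cN_0$ and $CN_0$.

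The model also shows where larger improvements could come from. The lower bound does not cover defenders that keep secrets across epochs, trust particular exits, or observe failed circuit attempts.

## A Appendix

### A.1 Proofs for the Attack

**Proof of Lemma 7.** Let $a=12L/\theta$ and $D=a\delta=768\phi L$.

Given $\mathcal F_{x,t-1}$, the process $A_x$ is Poisson. So $\Lambda_x$ is a martingale and $\Lambda_x^a$ is a submartingale. It follows that

$$E[\Lambda_x(\sigma_x)^a\mid\mathcal F_{x,t-1}]\le\exp\big(nw_x(a\delta+(1-\delta)^a-1)\big)\le e^{g_0},\qquad g_0=\lambda\min\{D,D^2\}. \tag{6}$$

Here we used $(1-\delta)^a\le e^{-D}$ and $D+e^{-D}-1\le\min\{D,D^2\}$.

Lemma 6 gives three bounds on $\ln E[R^a\mid\mathcal F_{x,t-1}]$.

- Jensen's inequality and (6) give $\lambda D^2$.
- The bound on $|\ln R|$ gives $3\epsilon\lambda D$.
- The conditional mean of $\ln R$ is at most 0, so Hoeffding's lemma gives $(3\epsilon\lambda D)^2$.

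Let $g$ be the least of the three. Multiplied by $T$, they equal

$$768^2L\,\frac{N}{k/(\phi^2L)},\qquad 2304\,L\,\frac{N}{k/(\epsilon\phi)},\qquad 2304^2L\,\frac{N}{k^2/(n\epsilon^2\phi^2L)} .$$

One of the denominators is at least $N_1/3$. With $c=1/(3\cdot2304^2)$, the condition $N\le cN_1$ therefore gives $Tg\le L$. In the same way, $n\le cN_0$ gives $g_0\le L$.

Iterating over epochs gives $E[h_{x,t-1}^a]\le(1-2\theta)^ae^L$. By (6) and Markov's inequality, exit $x$ is cleared in epoch $t$ with probability

$$P[h_{x,t-1}\Lambda_x(\sigma_x)\ge1-\theta]\le\Big(\frac{1-2\theta}{1-\theta}\Big)^ae^{2L}\le e^{-a\theta+2L}=k^{-10}.$$

There are at most $k^2$ exits. Since $\epsilon,\phi\ge1/k$, there are $T\le cN_1\le k^6$ epochs. A union bound completes the proof. □

**Proof of Theorem 8.** *Part (a).* The variable $w(S)$ has mean $\xi/2$ and variance at most $\xi/(2k)$. Hence $P[w(S)>\xi]\le2/s$.

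When $w(S)\le\xi$, the real and ideal processes have identical rates until some exit is cleared. By Lemma 7 they can be coupled to agree, reports included, except with probability $2/s+k^{-2}\le3/s$. Lemma 5(a) now gives (a), and also the claim for $T=1$.

*Part (b).* Call a circuit *good* if its clock time is at most $n$ and $W\ge1/2$ in (3). We first show that at least half of the circuits are good with high probability.

In the real process the total rate is at least $4/5$. Let its simulation continue to time $n$ even if $n$ arrivals have already occurred. Each unit interval of $[0,n]$ then contains an arrival with conditional probability at least $1-e^{-4/5}>0.55$. In each epoch, the number of circuits with clock time at most $n$ is at least the number of occupied intervals. Over all epochs it therefore dominates $\mathrm{Bin}(N,0.55)$. It is at least $0.52N$ except with probability $O(1/N)$.

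Next work in the ideal process. Fix an epoch $t$ and a time $u\le n$, and put

$$V=\sum_xw_x\,\mathbf 1[p_x(u)\ge\theta]\Big(\frac{S_x}{p_x(u)}-1\Big).$$

Condition on $\mathcal F_{x,t-1}$, on the processes $A_y$ with $y<x$, and on $A_x$ up to time $u$. This determines the terms before $x$. By Lemmas 4 and 5(b), term $x$ has conditional mean zero and conditional variance at most $w_x^2/\theta$. Hence $E[V^2]\le1/(k\theta)=4/s$.

If no exit has yet been cleared, then $V=W-1$, almost surely for each fixed $u$. So the probability that no exit has been cleared and $W<1/2$ is at most $16/s$. At such times the total rate $1-\delta+\delta W$ is at most 1. Integrating over $u$ and summing over epochs, the expected number of arrivals at such times is at most $16N/s$. This number is below $0.02N$ except with probability $O(1/s)$.

By the coupling, the real attack has at least $N/2$ good circuits, except with probability $O(1/s+1/N)$.

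Let $q^{(i)}$ be the law to which circuit $i$ is steered. After clock time $n$ it equals $w$. Up to that time, (3) gives

$$q^{(i)}(S)-w(S)=(1-w(S))\,\frac{\delta W}{1-\delta+\delta W}\ge0 .$$

For a good circuit this is at least $\delta/4=4\phi\xi$. With $N/2$ good circuits, we therefore have

$$\sum_iq^{(i)}(S)\ge w(S)N+2\phi\xi N .$$

Finally, $n_S-\sum_iq^{(i)}(S)$ is a sum of martingale differences. By (4), its variance is at most $(1+80\phi)\xi N$. By Chebyshev's inequality, it is below $-\phi\xi N$ with probability at most $(1+80\phi)/(\phi^2\xi N)$. Since $1/N\le\zeta$, this proves (b).

If the false positive rate is $\beta$, then by (a) and (b) the attack succeeds without an alarm with probability at least $1-\beta-O(\zeta)$. This is an average over $S$, so it holds for some fixed $S$. □

### A.2 Proofs for the Detectors

**Proof of Theorem 9.** For $x\in H$ we have $v_x\le10Bk/(\phi N)$. For large $C$, the condition $N\ge CN_1$ gives

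$$v_x\le\epsilon/12,\qquad \ell_x\le2v_x\le\epsilon/6,\qquad \kappa\le\frac{10\phi L}{Ck}\le\frac{\phi\xi}2 .$$

*Moments.* Fix $S$, possibly empty, and let $\omega=1-w(S)$. Draw $M\le\omega N$ independent exits outside $S$, with probabilities $\pi_x=w_x/\omega$. Let $c_x$ be the count of $x$, and let $U_x=(1-v_x)^{c_x}$. For distinct $x,y\in H\setminus S$,

$$E[U_x]=(1-\kappa/\omega)^M,\qquad E[U_xU_y]=(1-2\kappa/\omega)^M\le E[U_x]E[U_y].$$

Since $v_x\le1/2$, we also have

$$\frac{E[U_x^2]}{E[U_x]^2}=\left(\frac{1-2\pi_xv_x+\pi_xv_x^2}{(1-\pi_xv_x)^2}\right)^M\le e^{4M\pi_xv_x^2}\le\exp\Big(\frac{400Bk}{\phi^2N}\Big). \tag{7}$$

The noise multiplies each $U_x$ by an independent factor with mean $\nu_x\ge1$. The second moment of this factor is

$$(1-16\ell_x^2/\epsilon^2)^{-T}\le e^{32T\ell_x^2/\epsilon^2}\le\exp\Big(\frac{12800B^2k^2}{n\epsilon^2\phi^2N}\Big). \tag{8}$$

For large $C$, the product of the bounds (7) and (8) is at most $k^{\gamma/2}$. So the variables $G_x$ computed from these counts have nonpositive covariances and satisfy

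$$E[G_x^2]\le k^{\gamma/2}E[G_x]^2 . \tag{9}$$

*False positives.* Take $S=\emptyset$ and $M=N$. Then $E[G_x]=1$, so $E[F]=w(H)$ and $\mathrm{Var}(F)\le k^{\gamma/2-1}$. The threshold exceeds the mean by at least $\xi/4$. Chebyshev's inequality bounds the false positive rate by $16k^{1+\gamma/2}/s^2\le16k^{-3\gamma/2}$.

*False negatives.* The attacker does not see which honest exit is proposed. We may therefore draw in advance an independent sequence with law $\pi$, and assign its entries in order to the accepted honest circuits. We also draw the noise in advance.

If the attack succeeds, at most $M=\lfloor(\omega-\phi\xi)N\rfloor$ entries are used. Let $G'_x$ be computed from the first $M$ entries and the same noise. The law of these variables does not depend on the attacker's strategy. On success, $G_x\ge G'_x$ for all $x\in H\setminus S$.

The $G'_x$ have a common mean $\mu=(1-\kappa/\omega)^M/(1-\kappa)^N$, and

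$$\ln\mu\ge N\kappa-\frac{M\kappa}{\omega-\kappa}\ge N\kappa\,\frac{\phi\xi-\kappa}{\omega-\kappa}\ge\frac{N\kappa\phi\xi}2=5\xi .$$

Also $w(H\setminus S)\ge(1-2\xi)w(H)\ge e^{-4\xi}w(H)$. Hence $\mu\,w(H\setminus S)\ge(1+\xi)w(H)$.

Multiply all the $G'_x$ by a common factor at most 1 to obtain variables $G''_x$ such that

$$F''=\sum_{x\in H\setminus S}w_xG''_x$$

has mean exactly $(1+\xi)w(H)$. Then $E[G''_x]\le(1+\xi)/(1-2\xi)\le3$, and (9) gives

$$\mathrm{Var}(F'')\le\sum_{x\in H\setminus S}w_x^2E[(G''_x)^2]\le9k^{\gamma/2-1}. \tag{10}$$

The terms of $F$ from malicious exits are nonnegative, so success implies $F\ge F''$. Success without an alarm therefore puts $F''$ at least $\xi/4$ below its mean. By Chebyshev's inequality, this has probability at most $144k^{-3\gamma/2}$. □

**Proof of Theorem 10.** For large $C$, the condition $N=n\ge CN_0$ gives $v_x\le1/2$ and $\kappa\le\phi\xi/2$. It also bounds (7) by $k^{\gamma/2}$. The counts carry no noise, so (8) is not needed. The remaining estimates in the preceding proof hold unchanged, and it remains to account for clipping and the final noise.

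Without an attack, (9) shows that some $w_xG_x$ exceeds $b$ with probability at most $k^{\gamma/2-1}/b^2=k^{-\gamma/2}$. Otherwise the clipped sum equals $F$.

Under a successful attack, the clipped sum is at least $\sum_{x\in H\setminus S}\min\{w_xG''_x,b\}$. By (10), this last sum equals $F''$ except with probability at most $9k^{-\gamma/2}$.

The final noise is independent, has mean zero, and has variance $2b^2/\epsilon^2\le2k^{3\gamma/2-1}$. The squared margin is at least $(\xi/4)^2\ge k^{2\gamma-1}/16$. Applying Chebyshev's inequality to $F$ plus noise and to $F''$ plus noise bounds both error rates by $O(k^{-\gamma/2})$. □
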